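\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ip}{\mathcal{I}_\oplus}
\newcommand{\In}{\mathcal{I}_\ominus}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Coh}{Coh}

\begin{document}

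\title{\bf Convex Shape Composition Beyond the Coherence Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex program of Aghasi and Romberg describes an object in an image through unions and differences of dictionary shapes. Their recovery theorem requires every shape outside the target to have geometric coherence below one. We prove a recovery theorem that contains theirs and allows many shapes to violate this requirement. For any basic target, any image, and randomly scattered exterior shapes, we then give sufficient and necessary conditions that nearly match: when the shapes are small, the tolerable number of violations is close to the number of pixels. Finally, for a union of $s=n^{\theta}$ out of $n$ random shapes observed with pixel noise, we determine the number of pixels needed for exact recovery, including the leading constant.
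\end{abstract}

{\bf Keywords:} Shape Composition, Geometric Coherence, Dual Certificates, Sharp Thresholds

\section{Introduction}

This paper studies when convex programming identifies the shapes that make up an object. Given a dictionary $\cS_1,\dots,\cS_n$ of subsets of an image domain $D$, the object is modeled as
\begin{equation}\label{comp}
\mathcal{R}=\Big(\bigcup_{j\in\Ip}\cS_j\Big)\Big\backslash\Big(\bigcup_{j\in\In}\cS_j\Big),
\end{equation}
and the task is to find $\Ip$ and $\In$ from a noisy image. The dictionary elements not used in \eqref{comp} are called exterior.

The existing guarantees test each exterior shape against one fixed dual vector, and give no conclusion if a single shape fails. We show that the dual vector can be repaired on the shapes that fail. For random dictionaries with independent pixels, this repair reaches the exact threshold of the convex program.

\subsection{Previous work and contributions}

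Aghasi and Romberg introduced convex cardinal shape composition (CSC) in \cite{AR15} and analyzed it under the lucid object condition (LOC), which says that the data separate object from background perfectly. Theorem~3 of \cite{AR16} allows some violation of LOC. It has two hypotheses: an inequality on every cell of certain regions of the target, and a coherence bound on every exterior shape. We know of no later improvement of this theorem in the literature.

Uniqueness in polyhedral programs is characterized in general by dual certificates \cite{ZYC,MS}. Those results cover CSC, but leave open for which dictionaries and images a certificate exists. For unions, CSC with nonnegative coefficients is the linear program of Malioutov and Malyutov for group testing \cite{MM}. Related linear programs have order-optimal guarantees under noise \cite{CJSA}, and noiseless rates are given in \cite{Ald}. The exact noisy thresholds in \cite{CS} concern optimal decoding and do not determine the threshold of a convex relaxation.

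We prove three results.
\begin{itemize}
\item Theorem \ref{thdet} is deterministic. It replaces the cellwise hypothesis of \cite{AR16} by one condition per region. It also lets the coherence bound fail on $K/2$ groups of shapes, provided any $K$ groups overlap little. The case $K=1$ already contains \cite[Theorem~3]{AR16}.
\item Theorem \ref{thrand} treats any basic target and any image with $N$ pixels, with random exterior shapes. For small scattered shapes, it locates the tolerable expected number of violations at $Nn^{\pm o(1)}$.
\item Theorem \ref{thsharp} gives the exact threshold of CSC for noisy unions of random shapes. In this model the hypotheses of \cite[Theorem~3]{AR16} fail at every positive noise level.
\end{itemize}

Two ideas in the proofs come from elsewhere. Cand\`es and Tao \cite{CT} build a certificate outside an exceptional set and then correct it, using restricted isometries. Feldman et al.\ \cite{FMSSW} enlarge an exceptional set in an expander and give its members disjoint neighborhoods, in order to analyze LP decoding. We adapt the second device to shapes, where the correction must also respect the bounds imposed by the image and the equations imposed by the target.

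\subsection{Background on the Convex Program}

The image enters through an integrable function $\Delta$, ideally negative on the object and positive elsewhere. This sign pattern is LOC. With $\cL_{\balpha}=\sum_j\alpha_j\chi_{\cS_j}$, the CSC program is
\begin{equation}\label{con}
\min_{\balpha}\;G(\balpha)\triangleq\int_D\max\big(\Delta\cL_{\balpha},\min(\Delta,0)\big)\,\mathrm{d}x
\quad\text{s.t.}\quad\|\balpha\|_1\le\tau,
\end{equation}
and its regularized form is
\begin{equation}\label{reg}
\min_{\balpha}\;G(\balpha)+\lambda\|\balpha\|_1 .
\end{equation}
The signs of the solution give $\Ip$ and $\In$.

Section \ref{secprel} introduces the quantities used in the analysis, and Section \ref{secuniq} states the certificate criterion. Sections \ref{secdet} and \ref{secrand} present the results. The last three sections contain the proofs.

\subsection{Notation}

We partition $D$ into $N$ cells, such as pixels, so that each shape is a union of cells up to a null set. Shapes are then subsets of $\{1,\dots,N\}$. For $\boldsymbol v\in\mathbb{R}^N$ and a set $A$ of cells, $v(A)=\sum_{x\in A}v_x$. Vector inequalities are entrywise. The integrals of $\max(\Delta,0)$ and $\max(-\Delta,0)$ over cell $x$ are $p_x$ and $q_x$, so
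\[
G(\balpha)=\sum_x\psi_x(\cL_{\balpha}(x)),\qquad \psi_x(\beta)=p_x\max(\beta,0)-q_x\min(\beta,1).
\]
We write ``whp'' for ``with probability tending to one as $n\to\infty$''.

\section{Preliminary Notions for Analysis}\label{secprel}

\subsection{The Target and its Critical Shapelets}

As in \cite{AR16}, the target is a basic non-redundant composition. Let $J=\Ip\cup\In$ and $s=|J|\ge1$. Let $\balpha^*$ be the coefficient vector that \cite{AR16} assigns to the target, extended by zero outside $J$. A shapelet is a maximal set of cells lying in the same nonempty collection of target shapes. We use only the following properties \cite[Sections 3.2 and 5]{AR16}, which may be taken as our assumptions.
\begin{itemize}
\item[(B1)] The sign $c_j$ of $\alpha_j^*$ is $1$ on $\Ip$ and $-1$ on $\In$. Moreover, $\cL_{\balpha^*}\ge1$ on $\mathcal R$ and $\cL_{\balpha^*}\le0$ elsewhere.
\item[(B2)] Exactly $s$ shapelets $\Omega_1,\dots,\Omega_s$ have $\cL_{\balpha^*}\in\{0,1\}$, and the matrix $\boldsymbol B=(1_{\{\Omega_\ell\subset\cS_j\}})_{\ell\le s,\,j\in J}$ is nonsingular.
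\end{itemize}
We call the $\Omega_\ell$ {\bf critical}. For a non-redundant union, $\balpha^*$ is the indicator of $J$, and $\Omega_j$ is the part of $\cS_j$ lying in no other target shape. The target is {\bf recovered} if $\balpha^*$ is the unique minimizer of \eqref{con} with $\tau=\|\balpha^*\|_1$.

\subsection{Admissible Pairs}

Let $[l_x,u_x]=-\partial\psi_x(\cL_{\balpha^*}(x))$. Explicitly,
\[
\begin{array}{c|cccc}
\cL_{\balpha^*}(x)&<0&0&1&>1\\ \hline
{[l_x,u_x]}&\{q_x\}&[q_x-p_x,\,q_x]&[-p_x,\,q_x-p_x]&\{-p_x\}
\end{array}
\]
A pair $(\lambda,\bfeta)$ is {\bf admissible} if
\[
\lambda>0,\qquad \bl\le\bfeta\le\bu,\qquad \eta(\cS_j)=\lambda c_j\quad(j\in J).
\]
This involves only the target and the image. The {\bf reserve} of the pair is
\[
\sigma\triangleq\min_{\ell\le s}\;\min\big\{(u-\eta)(\Omega_\ell),\;(\eta-l)(\Omega_\ell)\big\}.
\]
On noncritical shapelets $l_x=u_x$. By (B2), the totals $\eta(\Omega_\ell)$, and hence $\sigma$, are therefore determined by $\lambda$. The ratio $|\eta(\cS)|/\lambda$ will play the role of the coherence of $\cS$.

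\subsection{Gain and Dispersion}

Partition the $n-s$ exterior shapes and the $s$ critical shapelets into {\bf groups}, in any way. The default is to make each set its own group; larger groups are useful when the dictionary contains near copies. For an admissible pair, define
\[
\gain(\cG)\triangleq\min_{\bzeta}\;\max_{\cS\in\cG\text{ exterior}}|\zeta(\cS)|,
\]
where $\bl\le\bzeta\le\bu$ and $\zeta(\Omega)=\eta(\Omega)$ for each critical $\Omega\in\cG$. An empty maximum is zero. For a single exterior shape,
\[
\gain(\cS)=\max\{l(\cS),-u(\cS),0\}.
\]
This is the largest rate at which $G$ decreases when only the coefficient of $\cS$ moves. Under LOC we have $\bl\le\boldsymbol0\le\bu$, so every single shape has gain zero.

Fix weights $\mu_x\ge u_x-l_x$, for example $\mu_x=p_x+q_x$. Let $U_\cG$ be the union of the sets in $\cG$. The excess of a collection $\cA$ of groups is
\[
\ex(\cA)\triangleq\sum_{\cG\in\cA}\mu(U_\cG)-\mu\Big(\bigcup_{\cG\in\cA}U_\cG\Big).
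\]
For real $K>0$ and $\omega\ge0$, the groups are {\bf $(K,\omega)$-dispersed} if $\ex(\cA)\le\omega|\cA|$ whenever $|\cA|\le K$. Every grouping is $(1,0)$-dispersed.

\section{Unique Optimality}\label{secuniq}

The following is a form of the standard certificate criterion; compare \cite{ZYC,MS} and \cite[Theorem~1]{AR16}. It needs no strict inequality on any individual cell.

\begin{lemma}[Certificate Criterion]\label{lemcert}
(a) Suppose $(\lambda,\bfeta)$ is admissible, $\sigma>0$, and $|\eta(\cS_j)|<\lambda$ for all $j\notin J$. Then $\balpha^*$ is the unique minimizer of \eqref{reg}, and the target is recovered.

(b) If the target is recovered, then $\balpha^*$ minimizes \eqref{reg} for some $\lambda>0$. Whenever $\balpha^*$ minimizes \eqref{reg} with $\lambda>0$, some admissible $(\lambda,\bfeta)$ has $|\eta(\cS_j)|\le\lambda$ for all $j\notin J$. This part does not need (B2).
\end{lemma}

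\section{Recovery and Tolerable Coherence Violation}\label{secdet}

\begin{theorem}[Recovery with Coherent Shapes]\label{thdet}
Suppose the groups are $(K,\omega)$-dispersed and $\mu(\cS_j)\le M$ for all $j\notin J$. Let $(\lambda,\bfeta)$ be admissible with reserve $\sigma>0$, and let
\begin{equation}\label{margin}
0\le\lambda_0<\lambda-2\omega\Big(1+\frac M\sigma\Big).
\end{equation}
Call a group exceptional if it contains an exterior shape with $|\eta(\cS)|>\lambda_0$. If at most $K/2$ groups are exceptional, and each has gain at most $\lambda_0$, then the target is recovered and $\balpha^*$ is the unique minimizer of \eqref{reg}.
\end{theorem}

To see that this contains \cite[Theorem~3]{AR16}, we recall that statement. Write $-e_j$ for the sum of the forced values $l_x=u_x$ over the cells of $\cS_j$ that lie in noncritical shapelets. Put $\boldsymbol w=\boldsymbol B^{-T}\boldsymbol c$ and $\boldsymbol\varepsilon=\boldsymbol B^{-T}\boldsymbol e_J$, and let $T$ be the set of cells outside all target shapes. Define
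\[
\Coh(\cS_j)=\Big|\sum_\ell \frac{|\cS_j\cap\Omega_\ell|}{|\Omega_\ell|}w_\ell\Big|,\qquad
\delta_j=\Big|\sum_\ell \frac{|\cS_j\cap\Omega_\ell|}{|\Omega_\ell|}\varepsilon_\ell-e_j\Big|+\sum_{x\in\cS_j\cap T}(q_x-p_x)^+ .
\]
Let $\eta_x=(\lambda w_\ell+\varepsilon_\ell)/|\Omega_\ell|$ on $\Omega_\ell$, let $\eta_x=(q_x-p_x)^+$ on $T$, and use the forced values elsewhere. With $\lambda$ in place of their $\eta_c$, the two hypotheses of \cite{AR16} rearrange to
\begin{equation}\label{old}
l_x<\eta_x<u_x\ \text{ on every critical cell},\qquad \Coh(\cS_j)<1-\delta_j/\lambda\ \text{ for every }j\notin J.
\end{equation}
The first makes $(\lambda,\bfeta)$ admissible with $\sigma>0$. The second gives $|\eta(\cS_j)|\le\lambda\Coh(\cS_j)+\delta_j<\lambda$. So Theorem \ref{thdet} applies with $K=1$, $\omega=0$ and no exceptional group.

By Lemma \ref{lemcert}(b), the bound $\gain(\cG)\le\lambda$ is necessary for $\balpha^*$ to minimize \eqref{reg}. Some restriction on overlaps is also needed. Under LOC, an exterior shape equal to the union of two disjoint target shapes has gain zero, yet it prevents their recovery.

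As an example with exceptions, assume LOC with $\Delta=\pm1$ on unit pixels. Let the target be a union of $s$ disjoint shapes of area $A$. Suppose all shapes have area at most $M$ and any two share area at most $\mu_0$, as with thin crossing strokes. Single sets are then $(2v,v\mu_0)$-dispersed for every $v>0$. Take $\lambda=A/2$ and $\bfeta=\chi_{\mathcal R}/2$, so that $\sigma=A/2$ and $\eta(\cS)=\lambda\Coh(\cS)$. The target is recovered if all but $v$ exterior shapes have coherence at most $c<1$, where
\[
v<\frac{(1-c)A}{4\mu_0(1+2M/A)} .
\]
No coherence bound is imposed on the remaining $v$ shapes.

\section{Recovery from Random Dictionaries}\label{secrand}

\subsection{The Tolerable Number of Violations}

Fix the target and the image, scale $\Delta$ so that $p_x+q_x\le1$, and take $\mu_x=1$. Let the $n_e=n-s\ge 1$ exterior shapes be independent copies of a random set $\cS$. We call $\cS$ {\bf $(g,\kappa)$-scattered} if
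\[
\PP\big(|\cS\cap A|>g(i-1)\big)\le(\kappa|A|)^i\qquad\text{for all sets $A$ and integers }i\ge1 .
\]
For instance, let $\cS$ be a union of independent grains of at most $g$ pixels each, with at most $\kappa$ grains covering any given pixel in expectation. The event above requires $i$ grains to meet $A$, so a union bound shows that $\cS$ is $(g,\kappa)$-scattered.

\begin{theorem}[Tolerable Number of Violations]\label{thrand}
Let $n\ge4$.

(a) Suppose $\cS$ is $(g,\kappa)$-scattered. Let $M\ge\max_\ell|\Omega_\ell|$ and $0<\xi\le1/4$, and put
\[
K=\frac{\xi}{\kappa M},\qquad \omega=\frac{4g\ln n}{\ln(1/\xi)} .
\]
Fix an admissible pair with $\sigma>0$ and a level $\lambda_0$ satisfying \eqref{margin}. The conclusion of Theorem \ref{thdet} fails with probability at most
\[
\frac4n+n_e\PP(|\cS|>M)+n_e\PP(\gain(\cS)>\lambda_0)+\frac{2n_e}{K}\,\PP(|\eta(\cS)|>\lambda_0).
\]

(b) There is an absolute constant $C$ such that, for any law of $\cS$, the target is recovered with probability at most $2/n$ unless some admissible pair satisfies
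\begin{equation}\label{nec}
n_e\PP(\gain(\cS)>\lambda)\le C\ln n,\qquad n_e\PP(|\eta(\cS)|>\lambda)\le CN\ln n .
\end{equation}
\end{theorem}

To compare the two parts, suppose $M$ and $\kappa N$ are $n^{o(1)}$, and $g$ and $M/\sigma$ are bounded. Taking $\xi=n^{-\delta}$ for any fixed $\delta>0$ gives $K=Nn^{-\delta-o(1)}$ and allows $\lambda-\lambda_0=O(1/\delta)$. Part (a) then tolerates $Nn^{-2\delta}$ expected violations. Part (b) shows that this cannot be raised beyond $CN\ln n$. Condition \eqref{old} tolerates none.

\subsection{An Exact Threshold}

Fix $\theta\in(0,1)$, $\nu>0$, $\rho\in[0,1/2)$ and $\gamma>0$, and let $s=n^{\theta+o(1)}$. Each of the $n$ shapes contains each of $N$ unit pixels independently with probability $\kappa=\nu/s$. The target is the union of the first $s$ shapes, and $\balpha^*$ is the indicator of $\{1,\dots,s\}$. Set $\Delta=-1$ on the target and $\Delta=1$ elsewhere, then flip each sign independently with probability $\rho$. The number of pixels is
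\[
N=(\gamma+o(1))\,\frac{s\ln n}{\nu}.
\]

For $\bpi\ge\boldsymbol0$, define the Poisson rate function
\[
I_{\bpi}(\bphi,t)\triangleq\sup_{r\ge0}\Big\{rt-\sum_i\pi_i(e^{r\varphi_i}-1)\Big\}.
\]
With $a=e^{-\nu}$, put
\begin{gather*}
\bpi=\big(a(1-\rho),\;a\rho,\;\nu a(1-\rho),\;(1-a)\rho\big),\qquad \bpi'=\big(0,\;0,\;a(1-\rho),\;\rho\big),\\
\hat\bl=(-1,1,0,-1),\qquad \hat\bu=(0,1,1,-1),\qquad \bff=\bff_{t,z}=\Big(-z,\;1,\;\frac{t+\rho}{a(1-\rho)},\;-1\Big).
\end{gather*}
Using $1/0=\infty$ and $1/\infty=0$, let
\begin{equation}\label{gstar}
\gamma^*\triangleq\inf_{\substack{t>0\\0\le z\le1}}\max\Big\{
\frac{\theta}{I_{\bpi'}(-\hat\bu,-t)},\;
\frac1{I_{\bpi}(\hat\bl,t)},\;
\frac1{I_{\bpi}(-\hat\bu,t)},\;
\frac{1-\theta}{I_{\bpi}(\bff,t)},\;
\frac{1-\theta}{I_{\bpi}(-\bff,t)}\Big\}.
\end{equation}

\begin{theorem}[Exact Recovery Threshold]\label{thsharp}
(a) If $\gamma>\gamma^*$, then whp the target is recovered, and $\balpha^*$ is the unique minimizer of \eqref{reg} for a suitable deterministic $\lambda$.

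(b) If $\gamma<\gamma^*$, then whp the target is not recovered, and $\balpha^*$ minimizes \eqref{reg} for no $\lambda>0$.

(c) The constant $\gamma^*$ is finite exactly when $\rho<a/\max\{1+a,\;\nu+3a-1\}$.
\end{theorem}

The first three terms of \eqref{gstar} correspond to removing one target shape, adding one exterior shape, and subtracting one. The last two correspond to adding or subtracting an average of many exterior shapes. Their numerator is $1-\theta$ because almost $n^\theta$ violations can be repaired. The same argument without exceptions would give numerator $1$.

For $\rho=0$, the second and third terms vanish, the first rate increases to $a$ as $t\downarrow0$, and the last two rates depend only on $v=az/t$. The critical number of pixels is then asymptotic to
\[
\frac{1}{\nu e^{-\nu}}\max\Big\{s\ln s,\;\frac{s\ln(n/s)}{\Phi(\nu)}\Big\},\qquad
\Phi(\nu)=\sup_{v\ge0}\;\min_{\pm}\;I_{(1,\nu)}\big(\pm(-v,1),\,1\big).
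\]

In contrast, \eqref{old} fails whp for every $\gamma$ if $\rho>0$ or $\nu>1$. Whp no two pixels lie in exactly the same shapes, so a cell cannot contain several pixels. If $\rho>0$, whp some critical pixel is flipped, and there $l_x=u_x$. Given a non-redundant target, the exterior coherences are independent with mean $\nu$ and variance at most $\nu$. So if $\nu>1$, whp one of them exceeds one.

If the constraint $\balpha\ge\boldsymbol0$ is added, the exterior conditions in Lemma \ref{lemcert} become one-sided. The proofs below then apply with $\eta(\cS)$ in place of $|\eta(\cS)|$ and $l(\cS)$ in place of $\gain(\cS)$. Parts (a) and (b) of Theorem \ref{thsharp} hold with the third and fifth terms of \eqref{gstar} deleted. This gives the exact threshold for the noisy group testing program of \cite{MM} with Bernoulli tests. All our converses concern exact optimality of $\balpha^*$ and say nothing about rounding a fractional solution.

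\section{Proof of Theorem \ref{thdet}}

We first prove the certificate criterion and then construct the certificate.

\medskip\noindent\emph{Proof of Lemma \ref{lemcert}:}
(a) Let $\balpha=\balpha^*+\bh$. Since $\sum_x\eta_x\cL_{\bh}(x)=\sum_jh_j\eta(\cS_j)$, the objective of \eqref{reg} changes by
\[
\sum_x\Big[\psi_x(\cL_{\balpha}(x))-\psi_x(\cL_{\balpha^*}(x))+\eta_x\cL_{\bh}(x)\Big]
+\sum_j\Big[\lambda|\alpha_j|-\lambda|\alpha^*_j|-h_j\eta(\cS_j)\Big].
\]
Both $-l_x$ and $-u_x$ are subgradients, so the bracket indexed by $x$ is at least
\[
\max\{(\eta_x-l_x)\cL_{\bh}(x),\;(\eta_x-u_x)\cL_{\bh}(x)\}\ge0 .
\]
The bracket indexed by $j$ is nonnegative, and it is positive if $j\notin J$ and $h_j\ne0$.

Suppose the change is zero. Then $\bh$ is supported on $J$, so $\cL_{\bh}$ equals $(\boldsymbol B\bh_J)_\ell$ on $\Omega_\ell$. The first sum is then at least $\sigma\|\boldsymbol B\bh_J\|_1$, and (B2) gives $\bh=\boldsymbol0$. This proves uniqueness in \eqref{reg}. Any other feasible point of \eqref{con} has $G(\balpha)>G(\balpha^*)+\lambda(\tau-\|\balpha\|_1)\ge G(\balpha^*)$.

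(b) The value $V(\tau')$ of \eqref{con} with budget $\tau'$ is convex and piecewise linear, because \eqref{con} is a linear program. Recovery implies $V(\tau')>V(\tau)$ for $\tau'<\tau$. Hence the left derivative of $V$ at $\tau$ is some $-\lambda<0$, and
\[
G(\balpha)\ge V(\|\balpha\|_1)\ge V(\tau)-\lambda(\|\balpha\|_1-\tau).
\]
So $\balpha^*$ minimizes \eqref{reg}. The second assertion is the condition that zero is a subgradient of the objective of \eqref{reg} at $\balpha^*$. \hfill$\square$

\medskip
Let $\mathcal V$ be the collection of exceptional groups. If it is empty, Lemma \ref{lemcert}(a) applies directly, so assume it is not.

\medskip\noindent\emph{Step 1: Enlarging the exceptional collection.}
Start with $\cA=\mathcal V$, and write $U_\cA=\bigcup_{\cG\in\cA}U_\cG$. While some $\cG\notin\cA$ has $\mu(U_\cG\cap U_\cA)>2\omega$, add it to $\cA$. Each addition raises the excess by more than $2\omega$. After $|\mathcal V|$ additions we would have $|\cA|=2|\mathcal V|\le K$ and $\ex(\cA)>\omega|\cA|$, contradicting dispersion. The process therefore stops with $|\cA|\le K$ and
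\begin{equation}\label{closed}
\mu(U_\cG\cap U_\cA)\le2\omega\qquad(\cG\notin\cA).
\end{equation}

\noindent\emph{Step 2: Disjoint cores.}
Let $\mathcal B\subset\cA$ be nonempty, and let $d_x$ count the groups $\cG\in\mathcal B$ with $x\in U_\cG$. Then
\[
\sum_{\cG\in\mathcal B}\mu(U_\cG\cap U_{\mathcal B\setminus\{\cG\}})=\sum_{x:\,d_x\ge2}d_x\mu_x\le2\sum_{x:\,d_x\ge2}(d_x-1)\mu_x=2\ex(\mathcal B)\le2\omega|\mathcal B| .
\]
So some $\cG\in\mathcal B$ shares weight at most $2\omega$ with the others. Give it the core $W_\cG=U_\cG\setminus U_{\mathcal B\setminus\{\cG\}}$ and remove it from $\mathcal B$. Starting from $\mathcal B=\cA$ and repeating, we obtain pairwise disjoint cores with
\begin{equation}\label{core}
\mu(U_\cG\setminus W_\cG)\le2\omega\qquad(\cG\in\cA).
\end{equation}

\noindent\emph{Step 3: Repair.}
For $\cG\in\mathcal V$, let $\bzeta^\cG$ attain $\gain(\cG)$. For every other group, let $\bzeta^\cG=\bfeta$. Define $\bfeta'$ to equal $\bzeta^\cG$ on $W_\cG$ for $\cG\in\cA$, and $\bfeta$ elsewhere. Then $\bl\le\bfeta'\le\bu$. By \eqref{closed} and \eqref{core}, for every group $\cG$, the vectors $\bfeta'$ and $\bzeta^\cG$ agree on $U_\cG$ outside a set of weight at most $2\omega$. They differ by at most $\mu_x$ at cell $x$. Hence
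\[
|\eta'(\cS_j)|\le\lambda_0+2\omega\quad(j\notin J),\qquad |(\eta'-\eta)(\Omega_\ell)|\le2\omega\quad(\ell\le s).
\]

\noindent\emph{Step 4: Restoring the target equations.}
If $\eta'(\Omega_\ell)\le\eta(\Omega_\ell)$, set $\bfeta''=\bfeta'+\epsilon_\ell(\bu-\bfeta')$ on $\Omega_\ell$, where
\[
\epsilon_\ell=\frac{(\eta-\eta')(\Omega_\ell)}{(\eta-\eta')(\Omega_\ell)+(u-\eta)(\Omega_\ell)}\le\min\Big\{1,\frac{2\omega}\sigma\Big\}.
\]
Otherwise move toward $\bl$ in the same way. Outside the critical shapelets, set $\bfeta''=\bfeta'$.

The shapelets are disjoint, so $\bl\le\bfeta''\le\bu$ and $\eta''(\Omega_\ell)=\eta(\Omega_\ell)$ for all $\ell$. The values on noncritical shapelets are forced. Thus $(\lambda,\bfeta'')$ is admissible with reserve $\sigma$. Finally, $|\eta''_x-\eta'_x|\le2\omega\mu_x/\sigma$, so
\[
|\eta''(\cS_j)|\le\lambda_0+2\omega+2\omega M/\sigma<\lambda\qquad(j\notin J).
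\]
Lemma \ref{lemcert}(a) completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thrand}}

(a) Make each set its own group. Fix the indices of a nonempty collection $\cA$ of at most $K$ groups, and list its critical shapelets first. These are disjoint, so
\[
\ex(\cA)=\sum_j|\cS_j\cap A_j|,
\]
where the sum runs over the exterior members and $A_j$ is the union of the members listed before $\cS_j$.

Put $Y_j=\lceil|\cS_j\cap A_j|/g\rceil$ if $|A_j|\le MK$, and $Y_j=0$ otherwise. Conditionally on the earlier members, $\PP(Y_j\ge i)\le(\kappa MK)^i=\xi^i$, and therefore $\EE\,\xi^{-Y_j/2}\le\sum_{i\ge0}\xi^{i/2}\le2$. Markov's inequality gives
\[
\PP\Big(g\sum_jY_j>\omega|\cA|\Big)\le\big(2\xi^{\omega/(2g)}\big)^{|\cA|}=(2/n^2)^{|\cA|}.
\]
There are at most $n^i$ collections of size $i$, and $\sum_{i\ge1}(2/n)^i\le4/n$. If every exterior shape has at most $M$ pixels, then $\ex(\cA)\le g\sum_jY_j$ for all these collections. So, except with probability $4/n+n_e\PP(|\cS|>M)$, both the size bound and $(K,\omega)$-dispersion hold.

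A union bound controls the probability that some gain exceeds $\lambda_0$. By Markov's inequality, more than $K/2$ shapes are exceptional with probability at most $(2n_e/K)\PP(|\eta(\cS)|>\lambda_0)$. Now apply Theorem \ref{thdet}.

\medskip
(b) We use the $\epsilon$-net theorem \cite{HW,BEHW}. It gives an absolute constant $C_0$ with the following property. For a class of sets of VC dimension at most $v$, where $v\ge1$, and for $\epsilon,\delta\in(0,1)$, an independent sample of size at least $C_0\epsilon^{-1}(v\ln(2/\epsilon)+\ln(2/\delta))$ meets every set of the class having probability greater than $\epsilon$, except with probability $\delta$.

The sets $\{\cS:\eta(\cS)>\lambda\}$, for $(\lambda,\bfeta)\in\mathbb R^{N+1}$, are halfspaces and have VC dimension at most $N+1$. The sets $\{\cS:\gain(\cS)>\lambda\}$ are nested and have VC dimension at most one. Apply the theorem with $\delta=1/n$, taking $\epsilon=CN\ln n/(2n_e)$ for the first class and $\epsilon=C\ln n/n_e$ for the second. For large $C$ the sample size suffices, and if $\epsilon\ge1$ there is nothing to prove.

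Suppose both net events hold and the target is recovered. Lemma \ref{lemcert}(b) gives an admissible pair with $\gain(\cS_j)\le|\eta(\cS_j)|\le\lambda$ for all $j\notin J$. The sample misses each of $\{\eta(\cS)>\lambda\}$, $\{-\eta(\cS)>\lambda\}$ and $\{\gain(\cS)>\lambda\}$, so this pair satisfies \eqref{nec}. \hfill$\square$

\section{Proof of Theorem \ref{thsharp}}

Put $m=\kappa N=(\gamma+o(1))\ln n$, so that $sm=\nu N$ and $N=n^{\theta+o(1)}$. We distinguish four classes of pixels:
\begin{enumerate}
\item outside the target and not flipped;
\item outside the target and flipped;
\item in exactly one target shape and not flipped;
\item in the target and flipped.
\end{enumerate}
On class $i$ we have $[l_x,u_x]=[\hat l_i,\hat u_i]$. On all other pixels $l_x=u_x=0$. Whp class $i$ has $N_i=(1+o(1))\pi_iN$ pixels, and it is empty if $\pi_i=0$.

For $j\le s$, let $C_j$ and $F_j$ count the pixels of $\cS_j$ in classes 3 and 4. Thus $u(\cS_j)=C_j-F_j$. Different pixels contribute independently. Each contributes to $C_j$ with probability $(1+o(1))\kappa\pi_3'$, or to $F_j$ with probability $\kappa\pi_4'$.

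\subsection{Recovery Above the Threshold}

Choose $t,z$ for which all five terms of \eqref{gstar} are below $\gamma$, and fix $\bff=\bff_{t,z}$. Each rate is a supremum of continuous functions of its second argument. So for some $\epsilon\in(0,t)$,
\begin{equation}\label{slack}
\begin{gathered}
\gamma I_{\bpi'}(-\hat\bu,-t-\epsilon)>\theta,\qquad \gamma I_{\bpi}(\pm\bff,t-\epsilon)>1-\theta+2\epsilon,\\
\gamma I_{\bpi}(\hat\bl,t-\epsilon)>1,\qquad \gamma I_{\bpi}(-\hat\bu,t-\epsilon)>1 .
\end{gathered}
\end{equation}
Each inequality is witnessed by a fixed finite $r$, which we use in the corresponding Chernoff bound. Put $\lambda=tm$ and $\lambda_0=(t-\epsilon)m$.

The first inequality gives $\PP(C_j-F_j\le(t+\epsilon)m)\le n^{-\theta-\Omega(1)}$. So whp $C_j-F_j>(t+\epsilon)m$ for all $j\le s$, and in particular the union is non-redundant. Set $\eta_x=f_i$ on the classes $i=1,2,4$, set
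\[
\eta_x=(\lambda+F_j)/C_j\in(0,1)\quad\text{on the class 3 pixels of }\cS_j,
\]
and set $\eta_x=0$ elsewhere. This pair is admissible. Its reserve is
\[
\sigma=\min_j\min\{C_j-F_j-\lambda,\;\lambda+F_j\}\ge\epsilon m .
\]

The variable $\lambda+F_j-f_3C_j$ has mean $o(m)$ and variance $O(m)$. By Markov's inequality, whp
\[
\sum_{x\in\text{class }3}|\eta_x-f_3|=\sum_{j\le s}|\lambda+F_j-f_3C_j|=o(N).
\]
Take $M=C'\ln n$ with $C'$ so large that $\PP(|\cS|>M)=o(1/n)$. Whp every target shape has at most $M$ pixels.

Condition on a target and flips with all these properties. For an exterior shape $\cS$ and fixed $r$,
\[
\ln\EE\,e^{\pm r\eta(\cS)}\le\kappa\sum_x(e^{\pm r\eta_x}-1)=m\Big(\sum_i\pi_i(e^{\pm rf_i}-1)+o(1)\Big).
\]
The analogous bounds hold for $l(\cS)$ and $-u(\cS)$. By \eqref{slack}, for large $n$,
\[
\PP(|\eta(\cS)|>\lambda_0)\le n^{\theta-1-2\epsilon},\qquad \PP(\gain(\cS)>\lambda_0)=o(1/n).
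\]
Apply Theorem \ref{thrand}(a) with $g=1$ and $\xi=n^{-\epsilon}$. Then $K=n^{\theta-\epsilon+o(1)}$, $\omega=4/\epsilon$ and $M/\sigma=O(1)$. Since $\lambda-\lambda_0=\epsilon m\to\infty$, condition \eqref{margin} holds for large $n$. The failure probability tends to zero, which proves (a).

\subsection{Failure Below the Threshold}

Here we must exclude all admissible pairs, including those that depend on the exterior shapes and those with $\lambda=o(m)$. We use only multiplicative approximations, so that the estimates are uniform in $\lambda$.

Fix $\gamma<\gamma_1<\gamma_2<\gamma^*$. For $\bb\ge\boldsymbol0$, let
\[
H_{\bpi}(\bb)=\sum_i\big(b_i\ln(b_i/\pi_i)-b_i+\pi_i\big).
\]
Coordinates with $\pi_i=0$ are omitted, and $\bb$ is required to vanish on them. Define $H_{\bpi'}$ likewise. Both functions are continuous and have compact sublevel sets.

\begin{lemma}\label{lemround}
There is $\delta\in(0,1)$ such that the following holds for all large $n$, uniformly in $\bphi$, $t\neq0$ and $c\in\{\theta,1-\theta,1\}$. If $I_{\bpi}(\bphi,t)<c/\gamma_2$, then some integer vector $\bk\ge\boldsymbol0$ satisfies $H_{\bpi}(\bk/m)\le c/\gamma_1$ and
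\[
\sum_iy_i\varphi_ik_i>tm\qquad\text{whenever all }|y_i-1|\le\delta/2 .
\]
The same holds for $\bpi'$.
\end{lemma}

\noindent\emph{Proof:}
We first find $\bb$ with $H_{\bpi}(\bb)<c/\gamma_2$ and $\bphi^T\bb>t$. If $\bphi^T\bpi>t$, take $\bb=\bpi$. Otherwise put $b_i(r)=\pi_ie^{r\varphi_i}$. The function $\bphi^T\bb(r)$ is nondecreasing. Its limit is $\infty$ if some $\varphi_i>0$, and $0$ otherwise. In the second case $t<0$, since $t>0$ would make the rate infinite. So there is a largest $r_0\ge0$ with $\bphi^T\bb(r_0)=t$, and
\[
H_{\bpi}(\bb(r_0))=r_0t-\sum_i\pi_i(e^{r_0\varphi_i}-1)\le I_{\bpi}(\bphi,t).
\]
Take $\bb=\bb(r)$ with $r$ slightly above $r_0$.

Now let $k_i=\lceil(1+\delta)mb_i\rceil$ if $\varphi_i>0$, and $k_i=\lfloor(1-\delta)mb_i\rfloor$ otherwise. Then $y_i\varphi_ik_i\ge m\varphi_ib_i$ for each $i$. Uniform continuity on compact sets gives $H_{\bpi}(\bk/m)\le c/\gamma_1$ for small $\delta$ and large $m$, independently of $\bb$. \hfill$\square$

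\medskip
The {\bf profile} of a shape is the vector of its pixel counts in the four classes.

\begin{lemma}\label{lemprof}
Whp the following hold for all integer vectors $\bk\ge\boldsymbol0$.
\begin{itemize}
\item[(i)] If $H_{\bpi}(\bk/m)\le1/\gamma_1$, some exterior shape has profile $\bk$.
\item[(ii)] If $H_{\bpi}(\bk/m)\le(1-\theta)/\gamma_1$, each pixel of class $i$ lies in a fraction $(1+o(1))k_i/N_i$ of the exterior shapes of profile $\bk$, uniformly over pixels and $\bk$.
\item[(iii)] If $H_{\bpi'}(\bk/m)\le\theta/\gamma_1$, some $j\le s$ has $C_j\le k_3$ and $F_j\ge k_4$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof:}
Only $O(m^4)$ vectors are involved, and their entries are $O(m)$. Consider a binomial variable with $\Theta(N)$ trials and mean $(\pi+o(1))m$, where $\pi>0$. By Stirling's formula, it equals $k=O(m)$ with probability
\begin{equation}\label{stir}
\exp\Big(-k\ln\frac{k}{\pi m}+k-\pi m+o(m)\Big),
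\end{equation}
uniformly in $k$.

Condition on the target and the flips, with $N_i=(1+o(1))\pi_iN$. An exterior shape has profile $\bk$ with probability $P_{\bk}=\exp(-mH_{\bpi}(\bk/m)+o(m))$. In (i), $n_eP_{\bk}\ge n^{1-\gamma/\gamma_1-o(1)}$, so the profile is missed with probability $\exp(-n^{\Omega(1)})$.

In (ii), the number of exterior shapes of profile $\bk$ containing a given pixel of class $i$ is binomial. By symmetry its mean is $n_eP_{\bk}k_i/N_i$. This is zero if $k_i=0$, and at least $n^{(1-\theta)(1-\gamma/\gamma_1)-o(1)}$ otherwise. Chernoff bounds show that whp all these counts, and the total counts of each profile, are within a factor $1+o(1)$ of their means.

For (iii), condition only on the flipped set, of size $(1+o(1))\rho N$. The $F_j$ are then independent of each other and of all the $C_j$. By \eqref{stir}, the expected number of indices $j$ with $C_j\le k_3$ and $F_j\ge k_4$ is at least $n^{\theta(1-\gamma/\gamma_1)-o(1)}$. The $C_j$ are coordinates of a multinomial vector, so $\PP(C_{j'}\le k_3\mid C_j)$ is nondecreasing in $C_j$ for $j'\ne j$. The events being counted thus have nonpositive covariances. By Chebyshev's inequality, the probability that none occurs is $n^{-\Omega(1)}$. A union bound over $\bk$ finishes the proof. \hfill$\square$

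\medskip
Work on the event of Lemma \ref{lemprof}. We may also assume $N_i=(1+o(1))\pi_iN$ and $\sum_jF_j=(1+o(1))\rho\nu N$, since these hold whp. Suppose the target is recovered, or that $\balpha^*$ minimizes \eqref{reg} for some $\lambda>0$. Lemma \ref{lemcert}(b) gives an admissible pair with
\begin{equation}\label{feas}
|\eta(\cS_j)|\le\lambda\qquad(j>s).
\end{equation}
Put $t=\lambda/m$, let $-z$ be the average of $\bfeta$ over class 1, and let $\bff=\bff_{t,z}$. Summing the $s$ target equations shows that the average over class 3 is
\[
\frac{s\lambda+\sum_jF_j}{N_3}=(1+o(1))\frac{t+\rho}{a(1-\rho)},
\]
uniformly in $t>0$. So the average of $\bfeta$ over each nonempty class $i$ is $(1+o(1))f_i$.

Since $\gamma_2<\gamma^*$, one of the five terms of \eqref{gstar} exceeds $\gamma_2$ at $(t,z)$. Apply Lemma \ref{lemround} to its rate to obtain $\bk$.

\emph{First term.} We have $k_4-k_3>-\lambda$. By Lemma \ref{lemprof}(iii), some target shape has $\eta(\cS_j)\le C_j-F_j<\lambda$. This contradicts admissibility.

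\emph{Second or third term.} By Lemma \ref{lemprof}(i), some exterior shape has $l(\cS_j)>\lambda$ or $u(\cS_j)<-\lambda$. This contradicts \eqref{feas}.

\emph{Fourth or fifth term.} Average $\pm\eta(\cS_j)$ over the exterior shapes of profile $\bk$, with the sign of that term. The vector $\bfeta$ does not change sign within a class. By Lemma \ref{lemprof}(ii), the average therefore equals $\sum_iy_i(\pm f_i)k_i$ with all $y_i=1+o(1)$. This exceeds $tm=\lambda$, again contradicting \eqref{feas}. Part (b) follows.

\subsection{Finiteness of the Threshold}

By concavity in $r$, $I_{\bpi}(\bphi,t)>0$ exactly when $t>\bpi^T\bphi$. So the first term of \eqref{gstar} is finite exactly when $t<a(1-\rho)-\rho$. In that case $\hat\bl\le\bff\le\hat\bu$, and the other four terms are all finite exactly when $|\bpi^T\bff|<t$. Now
\[
\bpi^T\bff=\nu t+\rho(\nu+2a-1)-za(1-\rho)
\]
is positive at $z=0$ and decreasing in $z$. Hence $\gamma^*<\infty$ exactly when some $t>0$ satisfies
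\[
t+\rho(1+a)<a\qquad\text{and}\qquad(\nu-1)t+\rho(\nu+3a-1)<a .
\]
If the bound in (c) holds, a small $t$ works. Conversely, the first inequality gives $\rho(1+a)<a$. For $\nu\ge1$, the second gives $\rho(\nu+3a-1)<a$. For $\nu<1$, this follows from the first, because $\nu+2e^{-\nu}\le2$ on $[0,1]$ by convexity. \hfill$\square$

\end{document}
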